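\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SSS}{\mathbb S^{d-1}}
\newcommand{\DD}{\mathbb D^\infty}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\VV}{\mathcal V}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\textbf{Smooth Latent Densities and Superalgebraic DeepONet Rates for Inverse Scattering with Gaussian Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
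We study the law of the encoded data in a DeepONet for fixed-frequency inverse medium scattering in two and three dimensions. The contrast is obtained from a squared-exponential or Mat\'ern Gaussian field through a logistic link. The encoder is any finite list of linear measurements of the exact far field. We prove that, after removal of the coordinates made redundant by reciprocity, the encoded data have a $C^\infty$ density. This is a multiple-scattering effect, and the statement is false in the Born approximation. It has two consequences at prescribed encoder and reconstruction ranks. First, ReLU networks of size $N$ approach the optimal error faster than every power of $N$, whereas logarithmic stability gives a power of $\log N$. Second, a Nystr\"om discretization of width $h$ and noise of level $\eta$ change the mean-square error by $O(h^2|\log h|+\eta^2)$ for sufficiently regular priors, uniformly over all measurable approximators with values in a fixed bounded set. The proof combines Malliavin calculus with an infinite-rank property of the third derivative of the far-field map, which holds at every bounded real contrast.
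\end{abstract}

\section{Introduction}

A deep operator network (DeepONet) acts on a function in three steps. An encoder takes finitely many measurements, a feedforward network transforms them, and a reconstructor uses the output as the coefficients of an expansion. The architecture is due to Chen and Chen \cite{CC95} and Lu et al.\ \cite{LJP21}. Lanthaler, Mishra and Karniadakis \cite{LMK22} split its mean-square error along these steps. The error of the network is then measured with respect to the law of the encoded data, which we call the \emph{latent law}.

For inverse problems, approximation bounds are usually derived from stability estimates. Lerma Pineda and Petersen \cite{LP23} use Lipschitz stability on finite-dimensional sets of unknowns. On Sobolev balls, stability is typically logarithmic \cite{HH01,Man01}. De Hoop, Kovachki, Lassas and Nelsen \cite{HKLN25} approximate the inverse map of impedance tomography in this regime, and Schotland, Titi and Wang \cite{STW26} build neural operators from the inverse Born series. Our starting point is the work of Wu, Li and Lin \cite{WLL26}. For inverse scattering with prescribed encoder and reconstruction ranks, their bound depends on the network size $N$ through $(\log N)^{-\beta}$, with $\beta<1$. Their Lipschitz-stable comparison is algebraic in $N$. Neither bound uses any regularity of the latent law.

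The experiments in \cite{WLL26} draw contrasts from a linked Gaussian field, and they vary the forward grid to guard against the inverse crime \cite{KS07}. This too is a question about the latent law. If simulated and physical data have mutually singular laws, a network can be optimal on the former and useless on the latter; see Odunlami, Riedlinger and Gottschalk \cite{ORG26} for this point in classification. Existing transfer estimates use the structure of a particular architecture \cite{XTL26}, or a positive noise level that smooths the law, as in Bayesian well-posedness theory \cite{Stu10}.

It is not obvious that exact scattering data should have a density. Far fields of real media obey unitarity relations, and in three dimensions they depend on four variables while the contrast depends on three. Recent work on related data sets concerns identifiability in finite-dimensional models \cite{APSS26} and metric entropy \cite{SJ26}. We know of no result on the regularity of their laws. The natural tool is Malliavin calculus \cite{Nua06}, which Mattingly and Pardoux \cite{MP06} applied to finite-dimensional projections of a randomly forced fluid.

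\subsection{Main contributions}

We ask how regular the latent law is for the linked Gaussian prior of \cite[Section~4.3]{WLL26}. Theorem~\ref{thm:main} gives the answer and its consequences.
\begin{itemize}
\item Reciprocity is the only obstruction to a density. Every linear encoder without reciprocal redundancy has a latent density in $C_c^\infty$. The contrast need not be small.
\item The neural approximation error is $O(N^{-r})$ for every $r$. For these priors this improves on both the logarithmic and the Lipschitz-stable rates of \cite{WLL26}.
\item The errors on simulated and physical data differ by the order of the forward solver, with no assumption on the size, weights or continuity of the approximator.
\end{itemize}
As in \cite{WLL26}, the ranks are fixed and the constants depend on them. Our constants come from compactness and are not explicit.

Several ideas are borrowed. Herry, Malicet and Poly \cite{HMP23} obtain negative moments of Malliavin gradients of Gaussian polynomials from singular values of the Hessian, differentiating in independent Gaussian directions. Our differencing step is the Cauchy--Schwarz argument of Weyl, used for anticoncentration in \cite{CTV06}. The localization in Lemma~\ref{lem:taylor} follows Bally and Caramellino \cite{BC14}. The new steps are the rank theorem for scattering (Theorem~\ref{thm:rank}) and its passage through the link function (Lemma~\ref{lem:three}).

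\subsection{Mathematical setting and DeepONet architecture}

Let $B$ be the closed unit ball in $\RR^d$, $d\in\{2,3\}$. The random contrast is
\begin{equation}\label{eq:prior}
q_F=\rho\,(\Gamma(F)-1),\qquad
\Gamma(t)=n_-+\frac{n_+-n_-}{1+e^{-t}},\qquad F=F_0+W .
\end{equation}
Here $0<n_-<n_+$, $F_0\in\RR$, and $\rho\not\equiv0$ is real, continuous and compactly supported in the interior of $B$. The field $W$ is centered and Gaussian. Its covariance is either $\sigma^2\exp(-|x-y|^2/2\ell^2)$ or a Mat\'ern covariance of any smoothness $\nu>0$. We put $\Omega=\{\rho\ne0\}$ and fix a deterministic bound $M$ for $\|q_F\|_\infty$ and $\|q_F\|_{L^2}$.

Let $\Psi:L^\infty(B;\RR)\to\RR^m$ be the forward map followed by the encoder, and let $Z=\Psi(q_F)$. Fix real orthonormal functions $\tau_1,\dots,\tau_p\in L^2(B)$, and set $\mathcal R(c)=\sum_jc_j\tau_j$ and $\mathcal Pq=(\langle q,\tau_j\rangle)_j$. For a Borel approximator $\mathcal A:\RR^m\to\RR^p$, orthogonality gives
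\begin{equation}\label{eq:error}
\mathscr E(\mathcal A)^2:=\EE\|q_F-\mathcal R\mathcal A(Z)\|_{L^2}^2
=\mathscr E_*^2+\EE|\mathcal A(Z)-H(Z)|^2,
\qquad H(z):=\EE[\mathcal Pq_F\mid Z=z].
\end{equation}
Thus $\mathscr E_*=\mathscr E(H)$ is the least error that the encoder and reconstructor permit. We call $\mathcal A$ \emph{clipped} if it takes values in $[-M,M]^p$. Clipping does not increase the error. The size of a ReLU network is its number of nonzero parameters.

Let $\HH$ be the Cameron--Martin space of $W$, let $D$ be the Malliavin derivative and $D^*$ its adjoint, and let $\DD$ be the algebra of random variables with all Malliavin--Sobolev norms finite. We use two standard facts; see \cite[Chapter~5]{Bog98} and \cite[Sections~1.3, 1.5 and 2.1]{Nua06}.

First, suppose $W$ is carried by a separable Banach space, such as $C(B)$ or $C^2(B)$. A smooth function on that space with polynomially growing Fr\'echet derivatives lies in $\DD$, with norms controlled by the growth bounds. Its Malliavin derivatives are the restrictions of its Fr\'echet derivatives to $\HH$.

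Second, let $Z\in(\DD)^m$ and $\gamma=(\langle DZ_i,DZ_j\rangle_\HH)_{i,j}$. If $\lambda_{\min}(\gamma)^{-1}$ has moments of all orders, then the entries of $\gamma^{-1}$ lie in $\DD$, and
\begin{equation}\label{eq:ibp}
\EE[X\,\partial_i\varphi(Z)]=\EE\Big[\varphi(Z)\,D^*\Big(X\sum_j(\gamma^{-1})_{ij}DZ_j\Big)\Big],
\qquad X\in\DD,\quad\varphi\in C_b^\infty(\RR^m).
\end{equation}
The operators $D$ and $D^*$ are local and continuous on the spaces $\DD$. Iteration therefore gives
\begin{equation}\label{eq:ibp2}
|\EE[X\,\partial^\alpha\varphi(Z)]|\le C_\alpha\|\varphi\|_\infty,
\end{equation}
uniformly for $X$ in a bounded subset of $\DD$. We write $s_n$ for the $n$th largest singular value of an operator or bilinear form on a Hilbert space.

Section~\ref{sec:abstract} proves smoothness of the latent law under an abstract rank condition, and Section~\ref{sec:error} derives the error estimates. Section~\ref{sec:scattering} verifies the condition for acoustic scattering. Section~\ref{sec:conclusion} discusses what remains open, and the appendices contain two approximation lemmas.

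\section{Abstract framework for the latent law}\label{sec:abstract}

In this section and the next, all function spaces are real. The following hypothesis takes the place of a stability estimate.

\begin{assumption}[Third derivative of infinite rank]\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] $\Psi$ is $C^\infty$, and $\Psi$ and each of its derivatives are bounded on bounded sets.
\item[(b)] For $v_1,v_2,v_3\in C(B)$, the map $q\mapsto\Psi'''(q)[v_1,v_2,v_3]$ is weak-$*$ continuous on bounded sets.
\item[(c)] For every $q\in L^\infty(B)$, $a\in\RR^m\setminus\{0\}$ and $n\in\mathbb N$, there is an $n$-dimensional space $E\subset C_c(\Omega)$ such that the form $a\cdot\Psi'''(q)[e,\cdot,\cdot]$ has infinite rank on $C_c(\Omega)$ for all $e\in E\setminus\{0\}$.
\end{enumerate}
\end{assumption}

\subsection{Uniform rank bounds}

Since the link is bounded, compactness makes condition (c) uniform.

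\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{ass}, for every $n$ there are $c\in(0,1)$ and a finite-dimensional space $\VV$ of polynomials, equipped with the $L^2(B)$ norm $|\cdot|$, with the following property. If $\|q\|_\infty\le M$ and $|a|=1$, then the trilinear form
\begin{equation}\label{eq:T}
T[P_1,P_2,P_3]=a\cdot\Psi'''(q)[\rho P_1,\rho P_2,\rho P_3]
\end{equation}
on $\VV$ satisfies $s_n(T[P,\cdot,\cdot])\ge c|P|$ for all $P$ in some $n$-dimensional subspace of $\VV$.
\end{lemma}

\begin{proof}
Fix $(q,a)$ and a basis $e_1,\dots,e_n$ of the space in (c). By compactness of the unit sphere of $\RR^n$, there are finitely many $v_j\in C_c(\Omega)$ such that the matrix
\[
\Big(\sum_it_i\,a\cdot\Psi'''(q)[e_i,v_j,v_l]\Big)_{j,l}
\]
has $n$th singular value at least $2c_0|t|$ for all $t\in\RR^n$, where $c_0>0$. The bound $c_0|t|$ survives small changes in the finitely many coefficients. By (a) and the Weierstrass theorem, we may therefore replace each $e_i$ and $v_j$ by $\rho$ times a polynomial. By (b), the same polynomials work on a neighborhood of $(q,a)$. The bound forces the new $e_i$ to be independent. Finitely many such neighborhoods cover the product of the weak-$*$ compact ball and the unit sphere. Let $\VV$ be the span of all the polynomials used.
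\end{proof}

\subsection{Passage to the Cameron--Martin space}

Adding $\rho P$ to $q_F$ corresponds to moving $F$ in the direction $P/\Gamma'(F)$, which need not lie in $\HH$. The next lemma bounds the cost of approximating such directions. It is the only property of the covariance that this section uses.

\begin{lemma}\label{lem:CM}
There is a norm $\|\cdot\|_*\ge\|\cdot\|_\infty$, on a subspace of $C(B)$ containing the constants, such that $\PP(\|W\|_*>R)\le Ce^{-cR^2}$ and the following holds. Given a polynomial $P$, $j\in\mathbb Z$ and $K>0$, there is $C$ such that, whenever $R\ge2$ and $\|F\|_*\le R$, some $v\in\HH$ satisfies
\[
\|Pe^{jF}-v\|_\infty\le e^{-KR},\qquad \|v\|_\HH\le R^{CR}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:CM}.
\end{proof}

For $|a|=1$, put $f(F)=a\cdot\Psi(q_F)$. This is a smooth function on $C(B)$, and each of its derivatives is bounded uniformly in $F$ and $a$.

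\begin{lemma}[Three alternatives]\label{lem:three}
Under Assumption~\ref{ass}, for every $n$ there is $C$ with the following property. Let $|a|=1$, $R\ge2$, $\|F\|_*\le R$ and $\kappa=R^{-CR}$. Denote by $f_j$ the restriction of $f^{(j)}(F)$ to $\HH^j$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $\|f_1\|\ge\kappa$;
\item[(ii)] $s_n(f_2)\ge\kappa$;
\item[(iii)] $s_n(f_3[e,\cdot,\cdot])\ge\kappa\|e\|_\HH$ for all $e$ in some $n$-dimensional subspace of $\HH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\VV$ and $c$ from Lemma~\ref{lem:uniform} with $3n$ in place of $n$. Let $T$ be the form \eqref{eq:T} at $q=q_F$, and let $E\subset\VV$ be the corresponding subspace of dimension $3n$. The functions $b_j=(\Gamma^{-1})^{(j)}\circ\Gamma$ satisfy
\[
b_1(t)=\frac{e^t+2+e^{-t}}{n_+-n_-},\qquad b_{j+1}=b_1b_j' .
\]
Hence $b_j$ is a Laurent polynomial in $e^t$ of degree at most $j$. Put $S_j[P_1,\dots,P_j]=b_j(F)P_1\cdots P_j$. For small $P\in\VV$ we have
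\[
a\cdot\Psi(q_F+\rho P)=f\big(\Gamma^{-1}(\Gamma(F)+P)\big).
\]
Differentiating three times at $P=0$ gives
\begin{equation}\label{eq:chain}
T[P_1,P_2,P_3]=f'''[S_1P_1,S_1P_2,S_1P_3]
+\sum_{\rm cyclic}f''\big[S_1P_1,S_2[P_2,P_3]\big]+f'\big[S_3[P_1,P_2,P_3]\big].
\end{equation}

Apply Lemma~\ref{lem:CM} to products of basis elements of $\VV$. This yields multilinear maps $\widetilde S_j:\VV^j\to\HH$, $j\le3$, of norm at most $\Lambda=R^{C'R}$, which differ from $S_j$ by at most $e^{-KR}$ as maps into $C(B)$. Replacing every $S_j$ by $\widetilde S_j$ changes the right side of \eqref{eq:chain} by a form of norm $O(e^{(2-K)R})$. Fix $K$ so that this norm is at most $c/4$, and then fix $C$ so that $\kappa\le c/(16\Lambda^3)$.

Suppose (i) and (ii) fail. Then $\|f_2[v,\cdot]\|\le\kappa\|v\|_\HH$ on a subspace of codimension less than $n$. Its preimage $\VV_0$ under $\widetilde S_1$ has codimension less than $n$ in $\VV$. On $\VV_0^3$, the four terms containing $f_1$ or $f_2$ have total norm at most $4\kappa\Lambda^2\le c/4$. So $T$ and $f_3[\widetilde S_1\cdot,\widetilde S_1\cdot,\widetilde S_1\cdot]$ differ there by at most $c/2$.

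Let $P\in E\cap\VV_0$. By interlacing, the restriction of $T[P,\cdot,\cdot]$ to $\VV_0^2$ has $n$th singular value at least $s_{3n}(T[P,\cdot,\cdot])\ge c|P|$. Consequently
\[
s_n\big(f_3[\widetilde S_1P,\cdot,\cdot]\big)\ge\frac{c|P|}{2\Lambda^2}\ge\kappa\|\widetilde S_1P\|_\HH .
\]
In particular $\widetilde S_1$ is injective on $E\cap\VV_0$, which has dimension at least $n$. This proves (iii).
\end{proof}

\subsection{Smoothness of the density}

We now show that each of the three alternatives makes a small gradient very unlikely.

\begin{theorem}[Smooth latent density]\label{thm:density}
Under Assumption~\ref{ass}, $\lambda_{\min}(\gamma)^{-1}$ has moments of all orders. The law of $Z$ has a density $\pi\in C_c^\infty(\RR^m)$, and $H$ has a version for which $\pi H\in C_c^\infty(\RR^m;\RR^p)$.
\end{theorem}

\begin{proof}
Fix $|a|=1$. The gradient $V=Df$ is a smooth map from $C(B)$ to $\HH$ with bounded derivatives. We claim that
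\begin{equation}\label{eq:smallball}
\PP(\|V(F)\|_\HH\le\varepsilon)=O(\varepsilon^\infty)
\quad\text{uniformly in }a,
\end{equation}
where $O(\varepsilon^\infty)$ means $O(\varepsilon^r)$ for every $r$.

\emph{Step 1: differencing.} Put $t=\varepsilon^{1/3}$. With five independent copies of $W$, define
\[
F_{ij}=F_0+\sqrt{1-4t^2}\,W_0+\sqrt2\,t\,(W_i+W_j'),\qquad i,j\in\{1,2\}.
\]
Each $F_{ij}$ has the law of $F$. Condition on $W_0$, apply the Cauchy--Schwarz inequality twice, and then apply Jensen's inequality in $W_0$. The result is
\begin{equation}\label{eq:box}
\PP(\|V(F)\|\le\varepsilon)^4\le\PP(\|V(F_{ij})\|\le\varepsilon\text{ for all }i,j).
\end{equation}
Let $\overline F$ be the average of the four fields, and let $\xi=(W_1-W_2)/\sqrt2$ and $\xi'=(W_1'-W_2')/\sqrt2$. Then $\overline F,\xi,\xi'$ are independent, $\xi$ and $\xi'$ are copies of $W$, and $\overline F$ has the law of $F_0+\sqrt{1-2t^2}\,W$. The four fields are $\overline F+t(s\xi+s'\xi')$ with $s,s'=\pm1$.

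Put $R=|\log\varepsilon|^{2/3}$. Outside an event of probability $O(\varepsilon^\infty)$, we have $\|\overline F\|_*\le R$ and $\|\xi\|_\infty,\|\xi'\|_\infty\le t^{-1/6}$. Expand $V$ at $\overline F$ to second order; the remainder is $O(t^{5/2})$. Averaging the four expansions against $1$, $s$ and $ss'$ shows that the event on the right of \eqref{eq:box} implies
\begin{equation}\label{eq:jets}
\|V(\overline F)\|\le\delta,\qquad
\|V'(\overline F)\xi\|\le\delta,\qquad
\|V''(\overline F)[\xi,\xi']\|\le\delta,
\qquad \delta=C\varepsilon^{1/6}.
\end{equation}

\emph{Step 2: anticoncentration.} If $L:C(B)\to\HH$ is bounded and linear, then $LW$ is Gaussian with covariance $(L|_\HH)(L|_\HH)^*$. Projecting on $n$ leading eigenvectors gives
\begin{equation}\label{eq:gauss}
\PP(\|LW\|\le\delta)\le\big(\delta/s_n(L|_\HH)\big)^n .
\end{equation}
Fix $n$, condition on $\overline F$ with $\|\overline F\|_*\le R$, and apply Lemma~\ref{lem:three} with $2n$ in place of $n$. Since $R\log R=o(|\log\varepsilon|)$, we have $\kappa\ge\delta^{1/4}$ for small $\varepsilon$. In case (i), \eqref{eq:jets} is impossible. In case (ii), its probability is at most $(\delta/\kappa)^{2n}$ by \eqref{eq:gauss}.

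In case (iii), let $E$ be the subspace of dimension $2n$ given there. Write $\xi=\xi_E+\xi^\perp$, where $\xi_E$ is standard Gaussian in $E$ and independent of $\xi^\perp$. Let $L_\xi$ be the restriction of $V''(\overline F)[\xi,\cdot]$ to $\HH$. For $e,e'\in E$,
\[
\kappa\|e-e'\|_\HH\le s_{2n}(L_{e-e'})\le s_n(L_{e+\xi^\perp})+s_n(L_{e'+\xi^\perp}).
\]
Given $\xi^\perp$, the set of $\xi_E$ with $s_n(L_\xi)\le\sqrt\delta$ therefore has diameter at most $2\sqrt\delta/\kappa$, and probability at most $(2\sqrt\delta/\kappa)^{2n}$. For every other $\xi$, the last inequality in \eqref{eq:jets} has probability at most $\delta^{n/2}$, by \eqref{eq:gauss} applied to $\xi'$.

In all cases \eqref{eq:jets} has conditional probability $O(\delta^{n/2})$. As $n$ is arbitrary, \eqref{eq:smallball} follows.

\emph{Step 3: conclusion.} We have $a^\top\gamma a=\|V(F)\|^2$, and $V(F)$ is linear in $a$ with a deterministic bound. An $\varepsilon$-net of the unit sphere has $O(\varepsilon^{-m})$ points, so $\PP(\lambda_{\min}(\gamma)\le\varepsilon^2)=O(\varepsilon^\infty)$. This gives the moments. By \eqref{eq:ibp2}, $\EE[Xe^{iy\cdot Z}]$ decreases faster than every power of $|y|$ when $X\in\DD$. Take $X=1$ and $X=(\mathcal Pq_F)_j$, and invert the Fourier transform. The supports are compact because $Z$ is bounded.
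\end{proof}

\section{DeepONet error estimates}\label{sec:error}

Assumption~\ref{ass} is in force throughout this section. We begin with the dependence on the network size.

\begin{theorem}[Superalgebraic approximation]\label{thm:relu}
For every $r>0$ and all sufficiently large $N$, there is a clipped ReLU network $\mathcal A_N$ of size at most $N$ and depth at most $C_r\log N$ such that
\[
\mathscr E(\mathcal A_N)^2-\mathscr E_*^2\le C_rN^{-2r}.
\]
\end{theorem}

\begin{proof}
We use the following consequence of \cite[Theorem~1]{Yar17}. For every $\alpha>0$, a fixed $C^\infty$ function on a cube can be approximated uniformly to accuracy $\delta$ by a ReLU network of size $O(\delta^{-\alpha})$ and depth $O(|\log\delta|)$.

Put $g=\pi H$, so that $|g|\le M\pi$. Choose $0\le\vartheta\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\vartheta(2^jt)=1$ for $t>0$, and let $\Theta(x,t)=x\,\vartheta(t)/t$. For $J\in\mathbb N$, define
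\[
H_J=\sum_{j\le J}2^j\,\Theta(g,2^j\pi)=H\sum_{j\le J}\vartheta(2^j\pi).
\]
Since $\pi$ is bounded, only indices $j\ge-C$ contribute. We have $H_J=H$ wherever $\pi\ge2^{-J}$. Compactness of the support of $\pi$ then gives
\[
\EE|H_J(Z)-H(Z)|^2\le M^2\int_{\{\pi<2^{-J}\}}\pi\le C2^{-J}.
\]
Clipping the second argument of $\Theta$ to $[0,2]$ does not change its value. After doing so, replace $\pi$, $g$ and $\Theta$ by networks of accuracy $2^{-3J}$ on fixed, sufficiently large cubes. On the support of $\pi$, this changes $H_J$ by at most $C\sum_{j\le J}2^j(1+2^j)2^{-3J}\le C2^{-J}$. Finally, clip the output. For every $\alpha>0$ we obtain a network of size $O(2^{\alpha J})$ and depth $O(J)$. Take $\alpha=1/(2r)$, choose $2^{\alpha J}$ comparable to a small multiple of $N$, and use \eqref{eq:error}.
\end{proof}

Next we perturb the data. Let
\begin{equation}\label{eq:perturbed}
\widetilde Z=Z+\epsilon Y_0+\eta\sum_{l=1}^L\zeta_lY_l,\qquad 0\le\epsilon,\eta\le1 .
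\end{equation}
Here $L$ is fixed, the $Y_l$ are functions of $F$ that range over a fixed bounded subset of $(\DD)^m$, and the $\zeta_l$ are independent standard normal variables, independent of $F$. Define $\widetilde{\mathscr E}(\mathcal A)$ like $\mathscr E(\mathcal A)$, with $\widetilde Z$ in place of $Z$.

\begin{theorem}[Uniform transfer of the error]\label{thm:transfer}
The laws of $\widetilde Z$ and $Z$ are at total variation distance at most $C(\epsilon+\eta^2)$, and
\[
\sup_{\mathcal A\ \mathrm{Borel,\ clipped}}\big|\widetilde{\mathscr E}(\mathcal A)^2-\mathscr E(\mathcal A)^2\big|\le C(\epsilon+\eta^2).
\]
\end{theorem}

\begin{proof}
Adjoin the $\zeta_l$ to the Gaussian space. Let $X\in\DD$ be a function of $F$, and let $\varphi\in C_c^\infty(\RR^m)$. Apply Lemma~\ref{lem:taylor} below with $t=\epsilon+\eta$ and $tY=\widetilde Z-Z$. In the first-order term, the noise has zero expectation by independence. The remaining part is $O(\epsilon\|\varphi\|_\infty)$ by \eqref{eq:ibp2}. Hence
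\[
|\EE[X\varphi(\widetilde Z)]-\EE[X\varphi(Z)]|\le C(\epsilon+\eta^2)\|\varphi\|_\infty .
\]
This bounds the total variation of a signed measure, so it extends to bounded Borel $\varphi$. Now expand
\[
\|q_F-\mathcal R\mathcal A\|^2=\|q_F\|^2-2\,\mathcal Pq_F\cdot\mathcal A+|\mathcal A|^2,
\]
and take $X=1$ and $X=(\mathcal Pq_F)_j$.
\end{proof}

The proof used a Taylor formula whose remainder bound involves no derivative of the test function.

\begin{lemma}\label{lem:taylor}
Let $X\in\DD$, let $Y$ range over a bounded subset of $(\DD)^m$, and let $0<t\le2$. For $\varphi\in C_c^\infty(\RR^m)$,
\[
\big|\EE\big[X\big(\varphi(Z+tY)-\varphi(Z)-tY\cdot\nabla\varphi(Z)\big)\big]\big|\le Ct^2\|\varphi\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $S=t^2\|DY\|^2\operatorname{tr}\gamma^{-1}$. Choose a smooth $\chi:\RR\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/8,\infty)$. The function $(1-\chi(x))/x$ is bounded together with all its derivatives, so $t^{-2}(1-\chi(S))$ is bounded in $\DD$. By \eqref{eq:ibp2}, the assertion holds with $X(1-\chi(S))$ in place of $X$.

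For $0\le s\le t$, let $\gamma_s$ be the Malliavin matrix of $Z+sY$. On $\{S\le1/4\}$ we have $\lambda_{\min}(\gamma_s)\ge\lambda_{\min}(\gamma)/4$. Thus the matrix $\widetilde\gamma_s=\gamma_s+(1-\chi(S/2))I$ is everywhere bounded below by $\min\{1,\lambda_{\min}(\gamma)/4\}$, and its inverse is bounded in $\DD$. It equals $\gamma_s$ on $\{S\le1/8\}$. Formula \eqref{eq:ibp} therefore holds for $Z+sY$, with $\widetilde\gamma_s$, whenever the weight vanishes off $\{S\le1/8\}$. By locality, the new weight also vanishes off that event. Two integrations by parts give
\[
\Big|\frac{d^2}{ds^2}\EE[X\chi(S)\varphi(Z+sY)]\Big|\le C\|\varphi\|_\infty,
\]
and Taylor's formula completes the proof.
\end{proof}

Together, the two theorems bound the error on exact data of a network trained on perturbed data.

\begin{theorem}[Training on perturbed data]\label{thm:training}
Fix $\alpha\in(0,1)$. For large $n$, put $N=\lceil n^{\alpha/3}\rceil$, and consider the clipped networks with the architecture of $\mathcal A_N$ for $r=3/(2\alpha)$. Given $n$ independent copies of $(\widetilde Z,\mathcal Pq_F)$, let each coordinate of $\widehat{\mathcal A}$ be a measurable minimizer, up to $1/n$, of the empirical mean-square error in that coordinate over this class. Then
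\[
\EE\,\mathscr E(\widehat{\mathcal A})^2-\mathscr E_*^2\le C_\alpha\big(n^{\alpha-1}+\epsilon+\eta^2\big).
\]
\end{theorem}

\begin{proof}
For least squares with bounded responses, over a uniformly bounded class of pseudodimension $v$, the expected excess risk is at most twice the least excess risk in the class plus $Cv\log n/n$ \cite[Theorems~11.4 and 11.5]{GKKW02}. Here $v=O(N^2)$ \cite{BHLM19}. By Theorem~\ref{thm:transfer}, the excess risks for $Z$ and $\widetilde Z$ differ by $O(\epsilon+\eta^2)$, uniformly over clipped approximators. Theorem~\ref{thm:relu} then gives the bound $C(N^{-2r}+N^2\log n/n+\epsilon+\eta^2)$.
\end{proof}

\begin{remark}\label{rem:weight}
The statements about $\pi$ and $H$ in Theorem~\ref{thm:density}, and the three theorems of this section, remain true if the prior is reweighted by a probability density $w(F)\in\DD$. In the proofs, replace $X$ by $wX$.
\end{remark}

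\section{Application to the inverse scattering problem}\label{sec:scattering}

Fix $k>0$. Let $\Phi$ be the outgoing fundamental solution of $-\Delta-k^2$, and put $\KK v=k^2\int_B\Phi(\cdot,y)v(y)\,dy$. For a real contrast $q\in L^\infty(B)$, extended by zero, the operator $I-\KK q$ is invertible on $L^\infty(B;\mathbb C)$. This follows from the Fredholm alternative, Rellich's lemma and unique continuation; see \cite[Chapter~8]{CK19}. The total field and the far field are
\[
u_q(\cdot,\omega)=(I-\KK q)^{-1}e^{ik\omega\cdot x},\qquad
u_q^\infty(\hat x,\omega)=C_dk^2\int_Be^{-ik\hat x\cdot y}q(y)u_q(y,\omega)\,dy,
\]
where $C_d\ne0$ is a constant. The integral equation extends $u_q$ to $\RR^d$.

\subsection{DeepONet setup}

An encoder is a bounded real-linear map $\mathcal E:C(\SSS\times\SSS;\mathbb C)\to\RR^m$. Point values and spectral coefficients are both included. We set $\Psi(q)=\mathcal E(u_q^\infty)$.

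Far fields are reciprocal, meaning that $u_q^\infty(-\theta,\omega)$ is symmetric in $(\theta,\omega)$. We call $\mathcal E$ \emph{nonredundant} if it maps the space of continuous reciprocal functions onto $\RR^m$. This is necessary for $Z$ to have a density. It can always be arranged, without loss of information about exact data, by deleting coordinates. For a nonredundant encoder and $a\ne0$, the Riesz theorem provides a nonzero symmetric complex measure $\mu_a$ with
\begin{equation}\label{eq:riesz}
a\cdot\Psi(q)=\Re\iint u_q^\infty(-\theta,\omega)\,d\mu_a(\theta,\omega).
\end{equation}

The operator $\mathcal G_q=(I-\KK q)^{-1}\KK$ has kernel $k^2G$, where $G$ is the outgoing Green function of the medium. The function $G$ is symmetric, and $G-\Phi$ is continuous because $\Phi(\cdot,y)$ is locally square integrable. The derivatives with respect to $q$ in a direction $v$ are
\begin{equation}\label{eq:derivs}
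\partial_vu_q=\mathcal G_q(vu_q),\qquad
\partial_v\mathcal G_q=\mathcal G_qv\mathcal G_q,\qquad
\partial_vu_q^\infty(-\theta,\omega)=C_dk^2\int_Bv\,u_q(\cdot,\theta)u_q(\cdot,\omega).
\end{equation}

\begin{lemma}\label{lem:forward}
The operators $(I-\KK q)^{-1}$ are uniformly bounded for $q$ in a bounded set of real contrasts. Parts (a) and (b) of Assumption~\ref{ass} hold for every encoder.
\end{lemma}

\begin{proof}
The operator $\KK$ sends bounded weak-$*$ convergent sequences to uniformly convergent ones. Suppose that $q_j\to q$ weak-$*$, that $u_j$ is bounded, and that $(I-\KK q_j)u_j\to g$ uniformly. Every subsequence of $u_j$ then has a uniformly convergent subsequence, whose limit solves $(I-\KK q)u=g$. Hence $u_j\to(I-\KK q)^{-1}g$.

Taking $g=0$ and $\|u_j\|_\infty=1$ proves the uniform bound by contradiction. It then follows that $(I-\KK q_j)^{-1}g_j\to(I-\KK q)^{-1}g$ whenever $g_j\to g$ uniformly. Both (a) and (b) now follow from \eqref{eq:derivs}, with dominated convergence in $(\theta,\omega)$.
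\end{proof}

\subsection{Rank of the third derivative}

Fix a real $q\in L^\infty(B)$. A \emph{solution} is a continuous distributional solution of $\Delta u+k^2(1+q)u=0$. A \emph{solution kernel} is a continuous function of $(x,y)$ that is a solution in each variable. Since $q$ is real, real and imaginary parts of solution kernels are solution kernels, and so is $\Im G$. Solutions and solution kernels satisfy $|\Delta u|\le C|u|$, in $\RR^d$ and $\RR^{2d}$ respectively. On a connected open set, they therefore cannot vanish to infinite order at a point unless they vanish identically \cite{JK85}.

The singularity of the Green function is our source of infinite rank.

\begin{lemma}\label{lem:blowup}
Let $U$ be an open ball and $J\not\equiv0$ a real solution kernel on $U\times U$. Let $Q$ be a finite sum of products of two real solution kernels. Then the form with kernel $J\Re G+Q$ has infinite rank on $C_c(U)$.
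\end{lemma}

\begin{proof}
Translate and shrink $U$ so that it is centered at $0$ and all the solution kernels are uniformly continuous. We use the following classical expansion \cite{CF85}. Let $\beta>0$ be a noninteger. If $|u|\le1$ and $|\Delta u|\le|x|^\beta$ on a ball about $0$, then there is a unique polynomial $P_u$ of degree less than $\beta+2$ such that $|u-P_u|\le C|x|^{\beta+2}$, with $C$ independent of $u$.

We iterate this expansion from $\beta=1/2$, which is possible because solutions are locally Lipschitz. Applied to $J$ in $\RR^{2d}$, together with unique continuation, it gives
\[
J=J_0+O\big(|(x,y)|^{l+1/2}\big),
\]
where $J_0\ne0$ is a homogeneous polynomial of some degree $l\ge0$.

Next apply it to bounded solutions on $U$, passing at each stage to the kernel of the bounded finite-rank map $u\mapsto P_u$. We obtain a closed subspace of finite codimension on which $|u(x)|\le C|x|^{l+1}\|u\|_\infty$. Projecting onto this subspace in the variable $x$ writes each solution kernel as a bounded finite-rank kernel plus $O(|x|^{l+1})$. The same is then true of products. Hence $Q=Q_0+O(|x|^{l+1})$, where $Q_0$ has finite rank.

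Let $\Phi_0$ be the fundamental solution of $-\Delta$. The function $b=\Re G-\Phi_0$ is continuous. Put $c_t=0$ if $d=3$, and $c_t=b(0,0)-(2\pi)^{-1}\log t$ if $d=2$. As $t\to0$,
\[
t^{d-2-l}\,\big(J\Re G+Q-Q_0-c_tJ_0\big)(tx,ty)\longrightarrow J_0(x,y)\Phi_0(x,y)
\quad\text{in }L^2(B\times B).
\]
If the lemma were false, the kernels on the left would have bounded rank, and so the limit would have finite rank. For almost every $y$, however, the polynomial $J_0(\cdot,y)$ is nonzero. The section $J_0(\cdot,y)\Phi_0(\cdot,y)$ is then analytic away from $y$. It has no analytic extension to $y$, since on a suitable line through $y$ it is a nonzero polynomial times $1/|s|$ or $\log|s|$. Sections at distinct such points are linearly independent, which is a contradiction.
\end{proof}

Now let $\mathcal E$ be nonredundant, fix $a\ne0$, and define the symmetric solution kernel
\[
A(x,y)=C_dk^2\iint u_q(x,\theta)u_q(y,\omega)\,d\mu_a(\theta,\omega),\qquad x,y\in\RR^d .
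\]
Applying $I-\KK q$ in both variables gives a nonzero multiple of the Fourier transform of $\mu_a$, up to scaling. That transform is entire and nonzero, so $A\not\equiv0$.

By \eqref{eq:riesz} and \eqref{eq:derivs}, the Hessian $a\cdot\Psi''(q)$ has kernel $2k^2\Re(GA)$. Its singular part $2k^2\Re A\,\Re G$ can vanish identically, for example for a radial contrast and a suitable constant multiple $\mu_a$ of surface measure. This is why we take one more derivative.

Choose open balls $U_1,U_2$ with disjoint closures contained in $\Omega$. For real $e\in C_c(U_2)$ and $x,y\in U_1$, put
\[
A_e(x,y)=\int e(z)\big[G(x,z)A(z,y)+G(y,z)A(z,x)\big]\,dz,\qquad
G_e(x,y)=\int e(z)G(x,z)G(z,y)\,dz .
\]
Both are solution kernels on $U_1\times U_1$.

\begin{lemma}\label{lem:variation}
The map $e\mapsto\Re A_e$ has infinite rank.
\end{lemma}

\begin{proof}
For $z\in U_2$, write $G(\cdot,z)=g_z+ih_z$ and $A(\cdot,z)=v_z+iw_z$, with real functions. We first show that, for distinct points $z_j\in U_2$, the functions $g_{z_j}$ and $h_{z_j}$ are jointly linearly independent on $U_1$.

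A real relation $\sum_j(\alpha_jg_{z_j}+\beta_jh_{z_j})=0$ extends to the complement of the poles by unique continuation. Only $g_{z_j}$ is unbounded near $z_j$, so every $\alpha_j$ is zero. The radiating field $u=\sum_j\beta_jG(\cdot,z_j)$ is then real. The imaginary part of the radiation condition gives $u=o(|x|^{-(d-1)/2})$. By Rellich's lemma and unique continuation, $u=0$, so every $\beta_j$ is zero.

Suppose that the map has finite rank. Letting $e$ tend to a point mass shows that the kernels
\[
T_z=g_z\odot v_z-h_z\odot w_z,\qquad z\in U_2,
\]
span a finite-dimensional space of functions on $U_1\times U_1$. Here $g\odot v=g\otimes v+v\otimes g$. Finitely many $T_z$ span this space, so all of them lie in $\mathcal W\otimes\mathcal W$ for some finite-dimensional $\mathcal W\subset C(U_1)$.

By the independence just proved, $g_z$ and $h_z$ are independent modulo $\mathcal W$ for all but at most $\dim\mathcal W$ points $z$. By unique continuation in each variable, $A(\cdot,z)\not\equiv0$ on $U_1$ for a nonempty open set of $z\in U_2$. Fix a point $z$ with both properties. Choose linear functionals $\lambda_g,\lambda_h$ that vanish on $\mathcal W$ and are dual to $g_z,h_z$.

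Applying either functional to $T_z$ in the first variable gives zero. This shows that $v_z$ and $w_z$ lie in the span of $g_z$ and $h_z$. These relations extend to $\RR^d\setminus\{z\}$. Since $v_z$, $w_z$ and $h_z$ are bounded near $z$, they must have the form $v_z=\alpha h_z$ and $w_z=\beta h_z$. Thus
\[
T_z=\alpha\,g_z\odot h_z-\beta\,h_z\odot h_z .
\]
Applying $\lambda_g\otimes\lambda_h$ and $\lambda_h\otimes\lambda_h$ gives $\alpha=\beta=0$. Hence $A(\cdot,z)\equiv0$, contrary to the choice of $z$.
\end{proof}

\begin{theorem}[Infinite rank at every contrast]\label{thm:rank}
For every nonredundant encoder, the map $\Psi(q)=\mathcal E(u_q^\infty)$ satisfies Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:forward}, only (c) remains. Lemma~\ref{lem:variation} provides an $n$-dimensional space $E\subset C_c(U_2)$ on which $e\mapsto\Re A_e$ is injective. Differentiate the kernel of the Hessian by means of \eqref{eq:derivs}. On $C_c(U_1)$, the form $a\cdot\Psi'''(q)[e,\cdot,\cdot]$ has kernel
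\[
2k^4\Re(GA_e+G_eA)=2k^4\big(\Re A_e\,\Re G-\Im A_e\,\Im G+\Re(G_eA)\big).
\]
For $e\in E\setminus\{0\}$, it has infinite rank by Lemma~\ref{lem:blowup} with $J=\Re A_e$.
\end{proof}

\subsection{Error estimates for exact and simulated data}

Let $x_i$ be the points in $B$ of a Cartesian grid of width $h$, and put $\epsilon_h=h^2|\log h|$. The Nystr\"om scheme replaces $\KK$ by
\[
(\KK_hv)_i=k^2h^d\sum_j\Phi_{ij}v(x_j),\qquad \Phi_{ij}=\Phi(x_i,x_j)\quad(i\ne j).
\]
Any diagonal with $h^d|\Phi_{ii}|\le C\epsilon_h$ is allowed, such as zero or the average of $\Phi$ over the cell. The simulated far field $u_{q,h}^\infty$ is computed from the discrete total field by the midpoint rule.

\begin{lemma}\label{lem:nystrom}
Assume that $\rho\in C^{1,1}$ and, in the Mat\'ern case, that $\nu>2$. For all sufficiently small $h$, the scheme is uniquely solvable for every $q_F$. For every encoder, the family $\epsilon_h^{-1}\mathcal E(u^\infty_{q_F,h}-u^\infty_{q_F})$ is bounded in $(\DD)^m$.
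\end{lemma}

\begin{proof}
See Appendix~\ref{app:nystrom}.
\end{proof}

To include noise, fix continuous real-affine maps $\mathcal E_1,\dots,\mathcal E_L$ from $C(\SSS\times\SSS;\mathbb C)$ to $\RR^m$, and put
\[
Z_{h,\eta}=\mathcal E(u^\infty_{q_F,h})+\eta\sum_{l=1}^L\zeta_l\,\mathcal E_l(u^\infty_{q_F,h}).
\]
This covers additive Gaussian noise and the entrywise multiplicative noise used in \cite{WLL26}. We let $h=0$ denote the exact far field, and we write $\mathscr E_{h,\eta}$ for the error with input $Z_{h,\eta}$.

\begin{theorem}[Latent law and DeepONet error for inverse acoustic scattering]\label{thm:main}
Let $d\in\{2,3\}$ and $k>0$. Let the contrast be given by \eqref{eq:prior}, and let $\mathcal E$ be a nonredundant encoder.
\begin{enumerate}
\item[(i)] The vector $Z=\mathcal E(u^\infty_{q_F})$ has a density $\pi\in C_c^\infty(\RR^m)$, and the optimal approximator $H$ is $C^\infty$ on $\{\pi>0\}$.
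\item[(ii)] For every $r>0$ and all large $N$, there is a ReLU network $\mathcal A_N$ of size at most $N$ with
\[
\mathscr E(\mathcal A_N)^2\le\mathscr E_*^2+C_rN^{-2r}.
\]
\item[(iii)] Under the hypotheses of Lemma~\ref{lem:nystrom}, there are $C,h_0>0$ such that
\[
\big|\mathscr E_{h,\eta}(\mathcal A)^2-\mathscr E(\mathcal A)^2\big|\le C\big(h^2|\log h|+\eta^2\big)
\]
for $0\le h\le h_0$, $0\le\eta\le1$ and every clipped Borel approximator $\mathcal A$. Least squares on $n$ simulated pairs, as in Theorem~\ref{thm:training}, has expected excess mean-square error $O(n^{\alpha-1}+h^2|\log h|+\eta^2)$ on exact data.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rank}, parts (i) and (ii) follow from Theorems~\ref{thm:density} and~\ref{thm:relu}. Apply Lemmas~\ref{lem:forward} and~\ref{lem:nystrom} to $\mathcal E$ and to the linear parts of the $\mathcal E_l$. They show that $Z_{h,\eta}$ has the form \eqref{eq:perturbed} with $\epsilon=\epsilon_h$. Theorems~\ref{thm:transfer} and~\ref{thm:training} give (iii).
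\end{proof}

\begin{remark}
The linked Gaussian priors in the experiments of \cite{WLL26} satisfy all these hypotheses. The bound in \cite[Theorem~4.5]{WLL26} requires a prior supported in a Sobolev ball. One obtains such a prior by reweighting with a smooth cutoff of $\|F\|_{H^2(B)}^2$. By Remark~\ref{rem:weight}, both results then apply. Letting $N\to\infty$ in their estimate bounds $\mathscr E_*$ by its two rank-dependent terms, and (ii) replaces its logarithmic term by $C_rN^{-r}$.
\end{remark}

\begin{remark}
Both multiple scattering and the infinite-dimensional prior are essential. In the Born approximation, $u^\infty(\omega,\omega)$ does not depend on $\omega$. An encoder that records two forward amplitudes, in directions $\omega'\ne\pm\omega$, is nonredundant but has a singular Born law.

If instead the prior is carried by a compact set in a space of dimension less than $m$, as for the Wendland priors of \cite{WLL26}, then $Z$ lies in a compact null set. The approximator equal to $H$ on that set and to $0$ elsewhere is optimal for exact data. Under additive noise with nonsingular covariance it returns $0$ almost surely, however small $\eta>0$ is. So (iii) fails for such a prior unless $H=0$ almost surely.
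\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under a linked Gaussian prior, finitely many exact scattering measurements have a smooth joint density as soon as reciprocity allows it. The proof uses neither uniqueness nor stability for the inverse problem. At prescribed ranks, ill-posedness enters through the optimal error $\mathscr E_*$ and the constants, while convergence in the network size is faster than algebraic. Discretization changes the error by at most the order of the solver, for every clipped approximator.

We have not determined how the constants grow with the encoder rank, and we expect the growth to be rapid. In particular, we do not claim that the grids used in \cite{WLL26} lie in the asymptotic regime. A quantitative form of Theorem~\ref{thm:rank} would be the first step toward deciding how fine the forward grid must be for a given rank.

\appendix

\section{Approximation in the Cameron--Martin space}\label{app:CM}

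\begin{proof}[Proof of Lemma~\ref{lem:CM}]
For the squared-exponential covariance, expanding $e^{x\cdot y/\ell^2}$ shows that the functions
\[
\sigma\,e^{-x\cdot x/2\ell^2}\frac{x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,
\]
form an orthonormal basis of $\HH$. The corresponding Gaussian series converges almost surely, locally uniformly on $\mathbb C^d$. For entire $F$, let $\|F\|_*$ be its supremum on the polydisc of radius $2$. The tail bound is Fernique's theorem.

If $\|F\|_*\le R$, the Taylor coefficients of $g=Pe^{jF}e^{x\cdot x/2\ell^2}$ satisfy $|g_\alpha|\le e^{CR}2^{-|\alpha|}$. For large $C'$, the Taylor polynomial $g_n$ of degree $n=\lceil C'R\rceil$ is within $e^{-KR}$ of $g$ on $B$. The function $v=e^{-x\cdot x/2\ell^2}g_n$ then has the required accuracy, and
\[
\|v\|_\HH^2=\sigma^{-2}\sum_{|\alpha|\le n}|g_\alpha|^2\ell^{2|\alpha|}\alpha!\le R^{CR}.
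\]

For the Mat\'ern covariance, $\HH=H^{\nu+d/2}(B)$ with equivalent norms, and $W\in C^\beta(B)$ almost surely for $0<\beta<\min\{\nu,1\}$; see \cite{VZ11}. Take $\|\cdot\|_*=\|\cdot\|_{C^\beta}$ and apply Fernique's theorem again. The function $Pe^{jF}$ extends to $\RR^d$ with $C^\beta$ norm at most $e^{CR}$. Mollification at scale $e^{-C'R}$ gives the required accuracy, with $\|v\|_\HH\le e^{C''R}$.
\end{proof}

\section{Convergence of the Nystr\"om scheme}\label{app:nystrom}

\begin{proof}[Proof of Lemma~\ref{lem:nystrom}]
\emph{Stability.} Let $\iota$ extend grid functions by constants on the cells centered at the nodes, and by zero elsewhere. We take $\KK$ on the ball $2B$, where the proof of Lemma~\ref{lem:forward} is unchanged. The bound $|\nabla\Phi|\le C|x-y|^{1-d}$ gives
\[
|\KK\iota v-\iota\KK_hv|\le Ch\|v\|_\infty
\quad\text{on the union of the cells}.
\]
Apply Lemma~\ref{lem:forward} to the real contrast $\iota q$. For small $h$, it follows that $(I-\KK_hq)^{-1}$ is bounded in $\ell^\infty$, uniformly over real $q$ with $|q|\le M$. By a Neumann series, the discrete and continuous bounds persist for complex $q$ within a fixed uniform distance of this set.

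\emph{Consistency.} Let $\mathbb X$ be the space of complex $C^{1,1}(\RR^d)$ functions that vanish outside $B$, and let $v\in\mathbb X$. On the cell of $x_j\ne x_i$, the midpoint error for $\Phi(x_i,\cdot)v$ is at most $Ch^{d+2}|x_i-x_j|^{-d}\|v\|_{\mathbb X}$. The cell of $x_i$ contributes $O(\epsilon_h\|v\|_\infty)$. Summing gives
\[
|\KK v(x_i)-(\KK_hv)_i|\le C\epsilon_h\|v\|_{\mathbb X}.
\]

Let $q\in\mathbb X$ lie in the complex neighborhood above. Interior elliptic estimates give $\|u_q\|_{C^2(B)}\le C(1+\|q\|_{\mathbb X})$. Apply consistency to $v=qu_q$, then stability, and then the midpoint rule for the far field. We obtain
\[
\|u_{q,h}^\infty-u_q^\infty\|_\infty\le C\epsilon_h(1+\|q\|_{\mathbb X})^2 .
\]
The difference is holomorphic in $q\in\mathbb X$. Cauchy's estimates on balls of fixed radius give the same bound for each of its derivatives at real $q$ with $|q|\le M$. Finally, $W\in C^2(B)$ almost surely, and $F\mapsto q_F$ is smooth from $C^2(B)$ to $\mathbb X$ with polynomially growing derivatives. The chain rule gives the asserted bounds in $\DD$.
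\end{proof}

\end{document}
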